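# How Often Must a Smooth Input-Output-Map Be Rewritten? Tight Bounds for Update-Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Update-smoothing learns a one-dimensional input-output-map in a table of $n$ entries which is smooth at all times and answers every query by one look-up. This paper determines, up to constant factors, how many table entries must be overwritten in the worst case.

The map is fixed and has a known curvature bound, the feedback is noise-free, and the queries are arbitrary. The learner is deterministic and may exceed a given error tolerance only finitely often. In units in which the sampling interval and the curvature bound are 1, the map is bounded by $n^2$ and the tolerance lies between 1 and $n$. The curvature of the table must stay below a sufficiently large constant.

If each cycle reveals the correct value, $\Theta(n\log n/\log\log n)$ writes are necessary and sufficient. If it reveals only the sign of the error, the answer is $\Theta(n\log n)$. A learner restricted to windows of $w<n/2-1$ entries needs $\Omega(n^3/w^2)$ writes. Only writes to the table are counted, not side memory or computation.

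## 1 Introduction

A learning controller can do its work when information arrives or when an answer is requested. Heiss 1994 [1] calls a method *update-smoothing* if all smoothing is done at the first of these moments, and *query-smoothing* if it is postponed to the second. His global spline smoother rewrites all $n$ table entries in every cycle, and his local smoother rewrites a window of $w$ entries. The present paper asks how far this effort can be reduced by any method at all.

Choose units in which the sampling interval and the known curvature bound are 1. The unknown map is a fixed member of

$$F=\{f:\mathbb R\to\mathbb R \;:\; f' \text{ is 1-Lipschitz},\ |f|\le n^2 \text{ on } [0,n]\}. \tag{1}$$

The learner stores a table $\hat u=(\hat u_0,\dots,\hat u_{n-1})$ of real numbers, which it may initialize freely. In each cycle an index $j$ is queried. The learner then receives either $f(j)$ (*value feedback*) or, as in [1], only the sign of $f(j)-\hat u_j$ (*sign feedback*). Afterwards it may change the table.

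Every changed entry is one *write*. A cycle with $|\hat u_j-f(j)|>c$ is a *miss*. The learner is deterministic and has unlimited side memory and computing power. The following is required:

1. The answer is the entry $\hat u_j$ that was stored before $j$ became known.
2. The table is always smooth: $|\Delta^2\hat u_i|=|\hat u_{i-1}-2\hat u_i+\hat u_{i+1}|\le\Lambda$ for $0<i<n-1$.
3. For every $f\in F$ and every infinite query sequence there are only finitely many misses.

These requirements make precise the immediate answer, the smoothness and the passive learning asked for in [1]. Let $W_{\rm value}$ and $W_{\rm sign}$ be the smallest total numbers of writes that such a learner can guarantee for all $f\in F$ and all query sequences.

**Main result.** *There are absolute constants $\Lambda_0,n_0$ such that, uniformly for $n\ge n_0$, $\Lambda\ge\Lambda_0$ and $1\le c\le n$,*

$$W_{\rm value}=\Theta\Big(n+\frac{n\log n}{\log(\Lambda\log n)}\Big),\qquad W_{\rm sign}=\Theta(n\log n). \tag{2}$$

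The lower bounds are Theorems 2 and 3, and the matching algorithms are Theorems 4 and 5. Theorem 1 treats fixed windows. Throughout, $n\ge n_0$, logarithms have base 2 unless indicated, and the constants in $O(\cdot)$ are absolute.

## 2 Motivation

Consider a characteristic curve which is kept in flash memory and read by a fast control loop. Reading is cheap, but every write wears the memory.

Suppose a measurement shows that one entry is too low by $\delta$. Correcting this entry alone leaves a spike, so the correction has to be spread over about $\sqrt\delta$ entries. Later measurements nearby call for smaller corrections, which overwrite the same entries again. Since there are $\log n$ length scales, one expects $\log n$ writes per entry.

By (2), this guess is right for sign feedback. For value feedback it is too pessimistic, because a function of bounded curvature is very close to a parabola at most places and most scales.

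With value feedback, $n$ writes suffice if requirement 1 or 2 is dropped, since each value is then simply stored once. For fixed $\Lambda$, the factor $\log n/\log\log n$ is therefore the price of update-smoothing over query-smoothing.

## 3 Writing at the Update or Computing at the Query

Heiss 1994 [1] proves that repeated spline smoothing with some points held fixed converges to the natural spline through these points. He gives no bound on the total number of writes. Storing that spline anew after each new point takes up to $n^2$ writes.

Fefferman and Klartag 2009 [2] compute a nearly optimal smooth interpolant of a data set that is given in advance. Their data structure evaluates the interpolant when a query is posed. The blending of local fits on windows adapted to the data, which is used below, comes from this line of work and from Whitney 1934 [3].

Mao, Paes Leme and Schneider 2018 [4] learn Lipschitz functions from signs by bisection on an adaptively refined partition. Zuo 2023 [5] allows corrupted signs. Section 7 also uses bisection, but these papers minimize the accumulated loss and need not keep a table of bounded curvature.

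Kimber and Long 1995 [6] and Long 2000 [7] bound the accumulated prediction error for smooth functions under value feedback. The idea of an adversary who divides a smoothness budget among many scales is taken from this literature. The fact that a Lipschitz function is nearly affine at most scales goes back to Dorronsoro 1985 [8] and Jones 1990 [9]. The simple form needed here is proved in Appendix A.

Jayaram, Woodruff and Zhou 2024 [10] study the number of memory changes as a cost of streaming algorithms. I know of no earlier bounds of the form (2) for a smooth table.

## 4 Lower Bounds

Three questions are considered:

1. What does a window of fixed size cost? (section 4.1)
2. How many writes are unavoidable with value feedback? (section 4.2)
3. How many are unavoidable with sign feedback? (section 4.3)

A point is *visited* once it has been queried. To *settle* the table means to keep querying visited points whose error exceeds $c$, as long as there are any. By requirement 3 this ends after finitely many cycles.

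We also need an interpolation inequality. Let $|\Delta^2e|\le A$, and let $\lambda$ be the line through $(p,e_p)$ and $(q,e_q)$, where $p\ne q$. The sequences $Ax^2/2\pm e_x$ are convex, so all second divided differences of $e$ are at most $A/2$ in magnitude. Hence

$$|e_x-\lambda(x)|\le \tfrac A2\,|x-p|\,|x-q|. \tag{3}$$

### 4.1 Windows of fixed size

**Theorem 1.** *Let $n\ge 2w+2$. Suppose that requirement 2 holds and no cycle has more than $w$ writes. Then for one of the maps $f\equiv\pm n^2$, at least*

$$\frac{n(n^2-c)}{\Lambda(w+1)^2}$$

*writes are needed to bring all entries within $c$ of $f$.*

**Proof:** Let $\delta$ be the change of the table in one cycle, so that $|\Delta^2\delta|\le2\Lambda$. Every index $x$ is an end of some run of $w+2$ consecutive indices, and $\delta$ vanishes at two of them. By (3), $|\delta_x|\le\Lambda(w+1)^2$. For one of the two maps, the sum of the entries has to change by at least $n(n^2-c)$. □

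### 4.2 Value feedback

Put

$$M=\lceil\log n\rceil,\qquad B=32\lceil 8\sqrt{\Lambda M}\,\rceil,\qquad \ell_k=(\lceil\sqrt c\,\rceil+1)B^k,$$

and let $m$ be the largest $k$ with $\ell_k\le n-1$.

**Theorem 2.** *Let $\Lambda\ge1$ and $1\le c\le n$. Let all points be visited one after another, the table being settled before each new point and at the end. A learner satisfying requirements 1 and 3 makes at least $mn/13$ writes for some $f\in F$ in each of the following cases.*

*a) Requirement 2 holds. The order of the first visits is arbitrary, and may even be chosen adaptively by the learner.*

*b) Only $\sum_i|\Delta^2\hat u_i|\le\Lambda n$ is required at all times. The order is the coarse-to-fine order given in the proof.*

Case b) covers the roughness measure of [1]. If $s$ is the natural spline through the table and $\int (s'')^2\le\Lambda^2n$, then $\sum|\Delta^2\hat u_i|\le\int|s''|\le\Lambda n$.

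**Proof:** Let $n'$ be the largest multiple of $\ell_m$ not exceeding $n-1$. Then $n'\ge n/2$. The *blocks* of level $k$ are the intervals $[i\ell_k,(i+1)\ell_k)$ in $[0,n')$. For a block $J=[a,a+\ell)$ of level $k\ge1$ define

$$\psi_J(x)=\frac{(x-a)^2(a+\ell-x)^2}{2\ell^2}\ \text{ on } J,\qquad \psi_J=0\ \text{ elsewhere}.$$

Then $\psi_J'$ is 1-Lipschitz, and $\psi_J\ge\ell^2/57$ at the $\ell/2$ integers of the middle half of $J$. Take independent uniform signs $\sigma_J$ and put

$$f=\frac1M\sum_J\sigma_J\psi_J .$$

Since $m\le M$, we have $f\in F$. Write $e=\hat u-f$.

Let $t_J$ be the moment just before an interior point of $J$ is first queried. Reversing $\sigma_J$ changes nothing in the run up to $t_J$, but it changes $f(x)$ by $2\psi_J(x)/M$. For each $x$ in the middle half of $J$ we therefore have, with probability at least $1/2$,

$$|e_x(t_J)|\ \ge\ \frac{\ell_k^2}{57M}\ >\ 1100\,\Lambda\,\ell_{k-1}^2. \tag{4}$$

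At each level, the expected number of entries satisfying (4) is thus at least $n'/4$.

a) Divide each block of level $k$ into groups of 32 consecutive blocks of level $k-1$. In each group call the three blocks $J'$ with the smallest $t_{J'}$ *early*.

Let $x$ lie in a block $J'$ that is not early. At time $t_{J'}$ the table is settled, and three different blocks of the group contain visited points. Two of these points are more than $\ell_{k-1}$ apart. Using them in (3), together with $c\le\ell_{k-1}^2$, gives

$$|e_x(t_{J'})|\le 65c+512(\Lambda+1)\ell_{k-1}^2<1100\,\Lambda\,\ell_{k-1}^2 .$$

If (4) holds, entry $x$ was therefore rewritten between $t_J$ and $t_{J'}$. The early blocks contain $3n'/32$ entries, so each level contributes at least $5n'/32\ge n/13$ writes in expectation. For fixed $x$, the time intervals belonging to different levels are disjoint. The expected total is thus at least $mn/13$, and some choice of signs attains it.

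b) Visit the multiples of $\ell_m$ in $[0,n']$, then those of $\ell_{m-1}$, and so on down to $\ell_0$, and finally the remaining points. Let $t_k$ be the moment when the multiples of $\ell_k$ have been visited and settled. No interior point of a block of level $k$ has been queried by then, so the argument for (4) applies with $t_k$ in place of $t_J$.

At time $t_{k-1}$ both ends of every block $J'$ of level $k-1$ have error at most $c$. The Green's function of $\Delta^2$ on $J'$ is bounded by $\ell_{k-1}/4$. For $x\in J'$ this gives

$$|e_x|\le c+\frac{\ell_{k-1}}4\sum_{i\text{ interior to }J'}|\Delta^2e_i| .$$

Summing over $x$ yields $\sum_{x<n'}|e_x|\le1.5\,\Lambda\ell_{k-1}^2n$. So at most $n/700$ of these entries still have an error above $1100\Lambda\ell_{k-1}^2$. The expected number of writes between $t_k$ and $t_{k-1}$ is at least $n'/4-n/700\ge n/13$. Summing over $k$ completes the proof. □

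We have $m+1=\Omega(\log n/\log(\Lambda\log n))$. Moreover, one of the maps $f\equiv\pm n^2$ forces $n/2$ writes. This proves the lower bound for $W_{\rm value}$ in (2).

**Conclusion:** By case a), the bound is not caused by the passivity of the learner. Choosing the order of the measurements does not remove it.

### 4.3 Sign feedback

**Theorem 3.** *Let $1\le c\le n$. With sign feedback, every learner satisfying requirements 1 and 3 can be forced to make $\frac n2\log_3\frac{n^2}{3c}$ writes.*

**Proof:** We keep a closed interval $I$ such that all signs given so far are correct for every constant map with value in $I$. Initially $I=[-n^2,n^2]$.

If $|I|>6c$, the $c$-neighborhoods of the two outer thirds of $I$ are disjoint. One of them contains at most $n/2$ of the stored values, and we replace $I$ by that third. We then query entries whose values lie outside its $c$-neighborhood, as long as there are any.

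Each such query is a miss, with the same sign, for every constant in the new $I$. By requirement 3 the round ends, and by then at least $n/2$ entries have been rewritten. There are at least $\log_3(n^2/(3c))$ rounds. □

## 5 Nested Windows

Both algorithms blend local fits with the roll-off function $\alpha(\xi)=\xi^2(3-2\xi)$ used in [1]. Put

$$\varphi_{z,D}(x)=\alpha(1-|x-z|/D)\ \text{ for } |x-z|<D,\qquad \varphi_{z,D}(x)=0\ \text{ otherwise}.$$

Fix an integer $b\ge2$ and finitely many *scales*, consecutive powers of $b$, the largest being $D_{\max}\ge n$. A *node* of scale $D$ is a multiple $z$ of $D$ in $X=[0,D_{\max}]$. Nodes of different scales are regarded as different. Write

$$\varphi_z=\varphi_{z,D},\qquad N_z=[z-2D,\,z+2D).$$

The $\varphi_z$ of one scale sum to 1 on $X$. If $z$ has scale $D$, $z'$ has scale $bD$, and $\varphi_z\varphi_{z'}\not\equiv0$, then $|z-z'|\le bD$, and hence

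$$N_z\subset N_{z'}. \tag{5}$$

A node will be called *active* if $N_z$ has a certain property which passes to larger sets. The two nodes of scale $D_{\max}$ will always be active. Each active node holds a function $P_z$ with Lipschitz derivative.

The *blend* $g$ is obtained by starting from $g=0$ and performing, from the coarsest scale to the finest,

$$g\leftarrow g+\sum_{z\text{ active, of scale }D}\varphi_z\,(P_z-g). \tag{6}$$

Its derivative is Lipschitz on $X$, so a bound on $|g''|$ almost everywhere also bounds its second differences. Let $D(x)$ be the smallest scale of an active node with $\varphi_z(x)>0$.

**Lemma 1.** *We have $g=\sum\omega_zP_z$ with $0\le\omega_z\le\varphi_z$ and $\sum\omega_z=1$. Say that $z$ carries $x$ if $\omega_z(x)>0$.*

*a) At most four nodes carry $x$, and each has scale $D(x)$ or $bD(x)$. If $D(x)$ is not the finest scale, then $x\in N_z$ for an inactive node $z$ of scale $D(x)/b$.*

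*b) For almost every $x$, $\omega_z^{(i)}(x)=O(D(x)^{-i})$ for $i=1,2$. If $h$ is a function with $|(P_z-h)^{(i)}(x)|\le A\,D(x)^{2-i}$ for $i=0,1,2$ and all $z$ carrying $x$, then $(g-h)''(x)=O(A)$.*

*c) If some nodes are activated and some $P_z$ are changed, then $g(x)$ changes only if one of these nodes carries $x$ afterwards.*

**Proof:** Let $\Phi_D$ be the sum of the active $\varphi_z$ of scale $D$. By (6), an active node of scale $D$ has the weight

$$\omega_z=\varphi_z\prod_{D'<D}(1-\Phi_{D'}).$$

These weights sum to 1 because $\Phi_{D_{\max}}=1$. At $x$ we have $\Phi_D=0$ for $D<D(x)$, and by (5) we have $\Phi_D=1$ for $D>D(x)$. This gives a).

Unless $x$ is a multiple of the finest scale, the same nodes carry a whole neighborhood of $x$. The product rule, applied to $\omega_z$ and to $g-h=\sum\omega_z(P_z-h)$, then gives b).

For c), suppose that none of the nodes in question carries $x$ afterwards, and go through the scales from fine to coarse. As long as the product above is positive, a newly active node with $\varphi_z(x)>0$ would carry $x$, so $\Phi_D(x)$ is unchanged. Once the product is zero, all coarser weights vanish. Thus no weight at $x$ has changed, and neither has any $P_z$ with positive weight. □

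## 6 The Algorithm for Value Feedback

The parameters are $b\ge2$ and $\tau\ge8$. The scales are $b,b^2,\dots,b^K$, where $b^{K-1}<n\le b^K$. A node is active if $N_z$ contains two visited points.

For a node of scale $D$ put $d=D/b$. A function $P$ *fits* the node if $h=P-f$ satisfies

$$|h(a)|\le\tau d^2,\qquad |h(a)-h(a')|\le\tau d\,|a-a'| \tag{7}$$

for all visited $a,a'\in N_z$. The set $N_z$ consists of $4b$ intervals $[id,(i+1)d)$. In each of them, the first two visited points are called *marked*.

Each active node passes through at most three stages:

- On activation, $P_z$ is the line through its two visited points.
- When the line ceases to fit, $P_z$ becomes the parabola through the leftmost, the rightmost and one further visited point of $N_z$.
- As soon as the parabola does not fit, $P_z$ becomes the natural cubic spline through the marked points, continued linearly. It is recomputed whenever a new marked point appears.

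Thus $P_z$ is set at most $8b+3\le10b$ times.

For a visited point $a$, let $\rho(a)$ be the largest power of $b$ not exceeding the distance to the nearest other visited point. The table holds the samples of

$$T=g+\sum_{a\text{ visited}}\big(f(a)-g(a)\big)\,\varphi_{a,\rho(a)/2}, \tag{8}$$

where $g$ is the blend. The terms of the sum are called *bumps*. They do not overlap, so $T(a)=f(a)$ at every visited point. Before two points have been visited, the table is first zero and then constant, equal to the first measured value.

**Theorem 4.** *For $\Lambda\ge\Lambda_0$ the parameters can be chosen so that the following holds for every $f\in F$ and every query sequence. The table satisfies requirement 2, it is exact at all visited points, and the number of writes is $O(n+n\log n/\log(\Lambda\log n))$.*

Exactness implies requirement 3. The rest is proved in the next two subsections. In the analysis we replace $f$ outside $[0,n]$ by its linear continuation, which does not affect the data.

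### 6.1 Smoothness

*Every $P_z$ has $|P_z''|\le3$.* For the parabola, $P_z''$ is twice a second divided difference of $f$, so $|P_z''|\le1$. For the natural spline, the second derivatives $M_i$ at the knots vanish at the ends and satisfy [11]

$$\theta_iM_{i-1}+2M_i+(1-\theta_i)M_{i+1}=6f[x_{i-1},x_i,x_{i+1}],\qquad 0<\theta_i<1 .$$

The right side is at most 3 in magnitude. Taking the largest $|M_i|$ gives the claim.

*Every $P_z$ fits.* This needs proof only for the spline. Here $|h''|\le4$, and $h=0$ at the marked points. The interval of an unmarked point $a$ contains two zeros of $h$, and hence a zero of $h'$. Therefore $|h(a)|\le4d^2$, and $|h'|\le8d$ within distance $d$ of $a$. These bounds give the first condition in (7), and they give the second for $|a-a'|\ge d$ and for $|a-a'|<d$, respectively.

*The blend.* Let $D=D(x)$, and let $z$ carry $x$. Then $N_z$ contains two visited points within $3D$ of $x$. For scale $D$ this holds because $z$ is active, and for scale $bD$ it follows from (5). In both cases the number $d$ in (7) is at most $D$.

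So $h=P_z-f$ is at most $\tau D^2$ in magnitude at these two points, and $|h'|\le\tau D$ somewhere between them. With $|h''|\le4$ we get $h(x)=O(\tau D^2)$ and $h'(x)=O(\tau D)$. Lemma 1b), with reference function $f$, gives $g''=O(\tau)$.

*The bumps.* Another visited point lies at distance less than $b\rho(a)$ from $a$. Hence every node of scale $b\rho(a)$ with $\varphi_z(a)>0$ is active, and no coarser node carries $a$. By (7), $|f(a)-g(a)|\le\tau\rho(a)^2$. The curvature of the bump is therefore at most $24\tau$.

Altogether $|T''|\le C_1\tau$ with an absolute constant $C_1$.

### 6.2 Number of writes

The first two visited points cost at most $2n$ writes. Every later write is caused by a new or changed radius, or by a new or changed $P_z$.

*Radii.* The radius $\rho(a)$ never increases. Creating a bump with $\rho(a)=\rho$ and later removing it costs at most $2\rho$ writes. Two points that ever have this radius are at least $\rho$ apart, as is seen from the one visited later. So there are at most $2n/\rho$ such points, and the total cost is $O(nK)$.

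*Local fits.* Setting $P_z$ changes $g$ only within distance $D$ of $z$, and it changes the heights only of bumps centered there. These have $\rho(a)\le3D$, because $z$ is active. The cost is at most $\min(n,6D)$. At most $n/D+3$ nodes of scale $D$ ever become active. So all lines and parabolas together cost $O(nK)$.

It remains to count the splines. Call a node *flat* if there is an affine function $\lambda$ with

$$|f'-\lambda|\le\beta:=\frac{\tau D}{68\,b^3}\quad\text{on }N_z. \tag{9}$$

**Lemma 2.** *A flat node never reaches the spline stage.*

**Proof:** As long as the visited points of $N_z$ span a length of at most $d$, the line has $|h'|\le d$ and $|h|\le d^2$ on their span, and it fits. The parabola $P$ is therefore laid through points $a_1<a_2<a_3$ with $a_3-a_1>d$.

The means of $P'$ and $f'$ agree on $[a_1,a_2]$ and on $[a_2,a_3]$. Hence the affine function $P'-\lambda$ is at most $\beta$ in magnitude at the two midpoints, which are more than $d/2$ apart. Its slope is at most $4\beta/d$. On all of $N_z$ it follows that

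$$|P'-f'|\le2\beta+16b\beta\le17b\beta\le\tau d,\qquad |P-f|\le68\,b\beta D=\tau d^2 .$$

So $P$ fits, whatever points are visited later. □

Let $\Lambda_0\ge1088\,C_1$. Both of the following choices then satisfy requirement 2.

- Take $\tau=\Lambda/C_1$ and $b=\lfloor(\tau/136)^{1/3}\rfloor\ge2$. Then $\beta\ge2D$, and every node is flat with $\lambda\equiv f'(z)$. The total is $O(nK)=O(n+n\log n/\log\Lambda)$.
- Take $\tau=204$ and $b=\max(2,\lfloor(\log n)^{1/8}\rfloor)$. Appendix A shows that the nodes which are not flat cost $O(nK+nb^7)$. The total is $O(n\log n/\log\log n)$.

The better of the two choices proves Theorem 4. □

## 7 The Algorithm for Sign Feedback

**Theorem 5.** *There is a learner with sign feedback such that the following holds for every $f\in F$ and every query sequence. The table always has $|\Delta^2\hat u|=O(1)$, each entry causes $O(\log n)$ misses at tolerance $c=1$, and the total number of writes is $O(n\log n)$.*

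The difficulty is that the next query is unknown. Every entry must be ready to serve as a bisection threshold, and these thresholds must form a smooth curve that seldom changes. We first choose slopes, and then choose values to match them.

Let $V$ be the set of maps in $F$ which agree with all signs received so far, read as weak inequalities. It is convex, contains $f$, shrinks with time, and is compact for locally uniform $C^1$ convergence. Define the intervals

$$Y(x)=\{v(x):v\in V\},\qquad S(x)=\{v'(x):v\in V\},$$

and let $\mu(x)$ be the midpoint of $S(x)$. The function $\mu$ is 1-Lipschitz, and the length $|S|$ is 2-Lipschitz. We twice use the fact that the midpoint of a shrinking interval travels at most half the initial length.

Take $b=2$, with scales from $1/64$ up to $D_{\max}\in[n,2n)$, and put $\kappa=10^4$. A node of scale $D$ is

- *slope-active* if $|S(a)|\le32D$ for some $a\in N_z$,
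- *value-active* if $|Y(a)|\le\kappa D^2$ for some $a\in N_z$. Such an $a$ is called a *witness*.

Since $|S(0)|\le6n$ and $|Y(0)|\le2n^2$, the top nodes are active in both senses from the start. Initially and after every cycle the learner does the following:

- Each slope-active node holds a number $s_z$. Set it to $\mu(z)$ on activation and whenever $|s_z-\mu(z)|>D$. Each such setting is a *slope event*.
- For each scale $D$, let $s^D$ be the blend of the constants $s_z$ over the slope-active nodes of scale at least $D$.
- For each value-active node of scale $D$, form the interval
$$I_z=\{v(z):v\in V,\ |v'(z)-s^D(z)|\le8D\}.$$
The node holds a number $y_z$. Set it to the midpoint of $I_z$ on activation, whenever $s^D(z)$ changes, and whenever it is more than $D^2$ away from that midpoint.
- Store the samples of the blend $T$ of the lines $P_z(x)=y_z+s^D(z)(x-z)$ over the value-active nodes.

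### 7.1 The slopes

A slope-active node has $|S(z)|\le36D$, so it has at most 19 slope events.

Let $D'$ be the local scale of the blend $s^D$ at $x$, in the sense of Lemma 1. Every carrying node has $|s_z-\mu(x)|\le4D'$. By Lemma 1a),

$$D'>D\ \Longrightarrow\ |S(x)|>16D'. \tag{10}$$

Consequently

$$|s^D-\mu|\le\tfrac14|S|+4D,\qquad (s^D)'=O(1),\qquad |s^D-s^{2D}|\le12D. \tag{11}$$

The second bound follows from $(s^D)'(x)=\sum\omega_z'(x)(s_z-\mu(x))$. For the third, the two blends agree unless $D'=D$, and in that case they lie within $4D$ and $8D$ of $\mu$. The first bound shows that $I_z$ is not empty.

### 7.2 Convergence and smoothness

**Lemma 3.** *Let $z$ be value-active of scale $D$, let $|x-z|\le3D$, and write $Y(x)=[y^-,y^+]$. Then $P_z(x)-y^-$ and $y^+-P_z(x)$ are both at least $|Y(x)|/8-38D^2$.*

**Proof:** Consider the compact convex planar set

$$\Gamma=\{(v(z),\,v'(z)+t):v\in V,\ |t|\le8D\}.$$

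By (11), $s=s^D(z)$ lies in the middle half of the range of its second coordinate. The chord of $\Gamma$ at height $s$ is $I_z\times\{s\}$.

Let the functional $\lambda(y,r)=y+r(x-z)$ have the range $[m_1,m_2]$ on $\Gamma$, with its maximum at $p$. Join $p$ to a point $q\in\Gamma$ whose second coordinate is extreme on the other side of $s$. The segment meets the chord at $\theta p+(1-\theta)q$ with $\theta\ge1/4$. At that point $\lambda-m_1\ge(m_2-m_1)/4$.

The function $\lambda-m_1$ is affine and nonnegative on the chord. Its value at the midpoint is therefore at least $(m_2-m_1)/8$. The same holds for $m_2-\lambda$.

Finally, $P_z(x)$ is within $D^2$ of the value of $\lambda$ at the midpoint. By Taylor's formula, $m_1$ and $m_2$ are within $24D^2+4.5D^2\le29D^2$ of $y^-$ and $y^+$. Since $1+29+58/8\le38$, the lemma follows. □

*Misses.* Now let $D(x)$ refer to the blend $T$. By Lemma 3, $T(x)$ lies inside $Y(x)$ with a margin, possibly negative, of at least $|Y(x)|/8-152D(x)^2$ at both ends.

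If $D(x)$ is not the finest scale, Lemma 1a) gives $|Y(x)|>2500D(x)^2$. If it is, then $152D(x)^2<1/26$. So the margin is at least

$$\frac{|Y(x)|}{8}-\max\Big(\frac{|Y(x)|}{16},\ \frac1{26}\Big).$$

If $|Y(j)|\le16/26$, the error at $j$ is less than 1. Otherwise the margin is at least $|Y(j)|/16$, and a query at $j$ shortens $Y(j)$ to at most $15/16$ of its length. Initially $|Y(j)|\le2n^2$, so entry $j$ causes $O(\log n)$ misses.

*Smoothness.* Let $z$ be a node of scale $D=D(x)$ which carries $x$, and let $a$ be its witness. Let $z^*$ be any node carrying $x$. Lemma 3 applies to both nodes at the point $a$, and gives $P_{z^*}(a)-P_z(a)=O(D^2)$. By (11) their slopes differ by $O(D)$. Since $|x-a|\le3D$, Lemma 1b) with $h=P_z$ yields $T''=O(1)$.

### 7.3 Number of writes

Setting $P_z$ at scale $D$ changes at most $2D+1\le66D$ entries.

Divide the life of a value-active node into *runs* during which $s^D(z)$ is constant. Within a run, $I_z$ shrinks. Let $h$ be the difference of two maps occurring in the definition of $I_z$. Then $|h'(z)|\le16D$, $|h''|\le2$, and $|h|\le\kappa D^2$ at the witness. Hence $|I_z|\le(\kappa+36)D^2$. So $y_z$ is set $O(1)$ times per run, and a run costs $O(D)$ writes.

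The scales of all nodes add up to $O(n\log n)$. This pays for the first run of every node.

A later run begins with a change of $s^D(z)$. By Lemma 1c), the same cycle contains a slope event at a node $z^*$, of scale $D^*\ge D$, which carries $z$ in the blend $s^D$. Charge the run to this event. We claim that an event is charged with $O(1)$ runs of each scale $D\le D^*$.

For $D\ge D^*/2$ this follows from $|z-z^*|<D^*$. Let $D\le D^*/4$. The local scale of $s^D$ at a charged node $z$ is at least $D^*/2>D$. So (10) gives $|S(z)|>8D^*$.

Let two charged nodes $z_1,z_2$ of scale $D$ have witnesses at distance $\xi>0$. The difference $h$ of any two maps in $V$ has $|h'|\le2\kappa D^2/\xi$ somewhere between the witnesses. That point is within $2.5D^*$ of $z_1$, and $|h''|\le2$. Therefore

$$8D^*<|S(z_1)|\le\frac{2\kappa D^2}{\xi}+5D^*,\qquad\text{so that}\qquad \xi<\frac{\kappa D}6 .$$

The charged nodes of scale $D$ thus lie within $O(D)$ of each other, which proves the claim.

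Summing over $D\le D^*$, a slope event is charged with $O(D^*)$ writes. Each node has at most 19 slope events, so the total is again $O(n\log n)$. This proves Theorem 5. With $\Lambda_0$ large enough for both algorithms, it also completes the proof of (2). □

## 8 Realization

The algorithms establish orders of magnitude. Their constants are large and have not been optimized, and no simulations were made. The value learner uses only lines, parabolas, natural splines and the roll-off function. The sign learner solves convex optimization problems over $V$, and no claim is made about its computing time.

One design rule follows from the proof of Theorem 1. In a smooth table, a correction of height $\delta$ must change at least $\sqrt{\delta/\Lambda}-1$ entries, unless it changes about half of the table. The window should therefore grow with the correction.

## 9 Conclusion

For a fixed map, noise-free feedback and a sufficiently large constant bound on the table's curvature, the worst-case write cost of deterministic update-smoothing is determined up to constant factors. Averaged over the table, each entry is written $\Theta(\log n/\log\log n)$ times with value feedback and $\Theta(\log n)$ times with sign feedback. Windows of constant size need $\Omega(n^2)$ writes per entry, whatever smoother is used inside them.

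Several questions remain open. The algorithms do not treat noise or drift, nor curvature bounds $\Lambda$ close to 1. It is not settled here whether a randomized learner can beat Theorem 3 when the queries are fixed in advance. The multi-dimensional case is not treated.

## Appendix A

We bound the cost of the nodes which are not flat, for $\tau=204$, that is, $\beta=3D/b^3$. Each such node costs at most $10b\min(n,6D)$ writes.

Call a node of scale $D=b^k$ *exposed* if it lies within $D$ of a multiple of $bD$. At most $3(n/(bD)+3)$ exposed nodes of this scale can become active, and they cost $O(n+b\min(n,D))$. The sum over all scales is $O(nK+nb)$.

For $i\in\mathbb Z$, let $E_i$ be the orthogonal projection of $L^2(\mathbb R)$ which averages over the intervals $[rb^i,(r+1)b^i)$. If $z$ is not exposed, then $E_{k+1}f''$ equals a constant $\gamma$ on $N_z$. Put

$$\lambda(x)=f'(z)+\gamma(x-z),\qquad R_k=(E_{k-3}-E_{k+1})f''.$$

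For $x\in N_z$,

$$|f'(x)-\lambda(x)|\le\Big|\int_z^x(f''-E_{k-3}f'')\Big|+\Big|\int_z^xR_k\Big|\le\frac{2D}{b^3}+\sqrt{2D}\,\|R_k\|_{L^2(N_z)} .$$

In the first integral only one incomplete interval of length at most $D/b^3$ contributes. A node that is neither exposed nor flat therefore satisfies

$$D<2b^6\|R_k\|^2_{L^2(N_z)} .$$

Each point lies in at most four sets $N_z$ of one scale. Each $R_k$ is the sum of four of the mutually orthogonal functions $(E_i-E_{i+1})f''$, and each of these occurs in at most four $R_k$. Hence $\sum_k\|R_k\|^2\le4\|f''\|^2\le4n$.

The scales of these nodes thus add up to at most $32b^6n$, and their cost is $O(nb^7)$.
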